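\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\laml}{\bm{\lambda}_{\hat{\ell}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Leave-One-Out Residuals, Implicit Regularization\\ and Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging kernel interpolants over a Determinantal Point Process (DPP) produces Kernel Ridge Regression. Schreurs, Fanuel and Suykens describe the corresponding regularization for DPPs of fixed size (kDPPs). This note derives both results from one application of Cramer's rule: up to determinantal weights, the residual at an omitted point equals the coefficient that the point receives once it is included. Summing over all subsets gives the ridge equations. Summing over the subsets of one size gives the kDPP formula, after a one-line induction.
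\end{abstract}

\section{Introduction}

An interpolant has no ridge parameter, yet its average over a determinantal choice of landmarks is regularized. For DPPs, the exact formula is due to Mutn\'y, Derezi\'nski and Krause~\cite{MDK} and to Fanuel, Schreurs and Suykens~\cite{FSS}. Schreurs, Fanuel and Suykens~\cite{SFS} recall it as their Theorem~1. Their own main result is the kDPP counterpart, which consists of an exact formula (their Lemma~1 and Corollary~1) and a comparison with a ridge inverse (their Proposition~1). The kDPP formula and a slightly sharper comparison had been obtained by Rodomanov and Kropotov~\cite[Lemmas 3.3 and 3.5]{RK} in a study of coordinate descent. All four statements of~\cite{SFS} are proved below under the original hypotheses. The contribution is the proof.

The earlier proofs perturb the kernel matrix $K$. In~\cite{SFS}, the principal minors of a rank-one perturbation are summed, the matrix determinant lemma is applied twice, and a coefficient of the polynomial $\adj(t\I-K)$ is extracted. In~\cite{RK}, this polynomial is differentiated repeatedly with the help of a block matrix lemma. The shortest earlier route known to me differentiates the principal minor expansion of $\det(\I+K)$; see \cite[Lemma~7.4]{CFG} for a recent instance. It needs that expansion for the perturbed matrices and Jacobi's formula for the derivative of a determinant. For kDPPs, it also needs a coefficient extraction or the derivative of a spectral function.

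Here $K$ stays fixed, and the argument compares two subsets that differ by one point. The only property of determinants that it needs is Cramer's rule. Derivatives, rank-one determinant updates and characteristic polynomials play no role, and even the normalizing constants need not be known in advance.

\paragraph{Notation.}
Throughout, $K\succ0$ is a real symmetric $n\times n$ matrix. For $\cC\subseteq[n]$, the matrix $C$ consists of the columns of $\I$ with index in $\cC$, and $K_{\cC\cC}=C^\top KC$. We abbreviate
\[
M_{\cC}=CK_{\cC\cC}^{-1}C^\top,\qquad d_{\cC}=\det K_{\cC\cC}>0,
\]
with $M_\emptyset=0$ and $d_\emptyset=1$.

\paragraph{Ridgeless Kernel Regression.}
Fix any $\bm y\in\mathbb{R}^n$. The kernel interpolant of $\bm y$ on $\cC$ has coefficients and residuals
\[
\bm a(\cC)=M_{\cC}\bm y,\qquad \bm r(\cC)=\bm y-K\bm a(\cC).
\]
It uses only the landmarks, and it fits them exactly because $C^\top KM_{\cC}=C^\top$. Thus
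\begin{equation}\label{eq:support}
a_i(\cC)=0\ \text{ if } i\notin\cC,\qquad r_i(\cC)=0\ \text{ if } i\in\cC .
\end{equation}
Ridge regression with parameter $\alpha>0$ solves $(K+\alpha\I)\bm a=\bm y$ instead. Equivalently, its residuals are $\alpha$ times its coefficients.

\paragraph{Determinantal Point Processes.}
Under $DPP(K/\alpha)$, a set $\cC\subseteq[n]$ has probability proportional to $\alpha^{-|\cC|}d_{\cC}$. Under $kDPP(K)$, where $1\le k\le n$, only sets of size $k$ occur, with probability proportional to $d_{\cC}$. See~\cite{KT} for background.

\section{Main results}

\subsection{Implicit regularization for DPPs}

We check that the average interpolant satisfies the ridge equations.

\begin{theorem}[Implicit regularization]\label{thm:dpp}
If $\alpha>0$ and $\cC\sim DPP(K/\alpha)$, then
\[
\E[CK_{\cC\cC}^{-1}C^\top]=(K+\alpha\I)^{-1}.
\]
\end{theorem}

\begin{proof}
Let $i\notin\cC$ and $\cD=\cC\cup\{i\}$. The vector $\bm z=\bm a(\cD)-\bm a(\cC)$ is supported on $\cD$, has $z_i=a_i(\cD)$, and satisfies $K\bm z=\bm r(\cC)-\bm r(\cD)$. The rows in $\cD$ of this equation form a system with matrix $K_{\cD\cD}$. By~\eqref{eq:support}, its right-hand side is $r_i(\cC)$ in row $i$ and zero elsewhere. Cramer's rule gives $z_i=r_i(\cC)\,d_{\cC}/d_{\cD}$, that is,
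\begin{equation}\label{eq:loo}
\boxed{\,d_{\cD}\,a_i(\cD)=d_{\cC}\,r_i(\cC).\,}
\end{equation}
Hence $\alpha\Pr(\cD)\,a_i(\cD)=\Pr(\cC)\,r_i(\cC)$. Sum over the sets $\cC$ that omit $i$, so that $\cD$ runs over the sets that contain $i$. The missing terms on both sides are zero by~\eqref{eq:support}, so $\alpha\E[a_i]=\E[r_i]$ for every $i$. This says
\[
\alpha\,\E[M_{\cC}]\bm y=\bm y-K\,\E[M_{\cC}]\bm y,
\]
and $\bm y$ was arbitrary.
\end{proof}

Identity~\eqref{eq:loo} is the classical leave-one-out formula of Dubrule~\cite{Dubrule} and Rippa~\cite{Rippa} with its denominators cleared. The proof works because the factors that appear are exactly the DPP weights.

\subsection{The same argument for kDPPs}

Let $\bm v_1,\dots,\bm v_n$ be orthonormal eigenvectors of $K$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Write $\lam$ for the list of eigenvalues and $\laml$ for the list without $\lambda_\ell$. The elementary symmetric polynomial $e_k$ of a list is the sum of the products over its $k$-element index sets, so $e_0=1$ and $e_n(\laml)=0$. Separating the products that contain $\lambda_\ell$ gives
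\begin{equation}\label{eq:split}
e_k(\lam)=\lambda_\ell\,e_{k-1}(\laml)+e_k(\laml).
\end{equation}
The normalizing constant of the kDPP is $\sum_{|\cC|=k}d_{\cC}=e_k(\lam)$. This standard fact is part of the definition in~\cite{SFS}, and Remark~\ref{rem:norm} shows that the argument below also proves it. The expectation of $M_{\cC}$ is therefore $A_k/e_k(\lam)$, where
\[
A_k=\sum_{|\cC|=k}d_{\cC}M_{\cC},\qquad A_0=0.
\]

\begin{lemma}\label{lem:rec}
For $0\le k<n$, we have
\[
A_{k+1}=e_k(\lam)\I-KA_k .
\]
\end{lemma}

\begin{proof}
Sum~\eqref{eq:loo} over the sets $\cC$ of size $k$ that omit $i$. By~\eqref{eq:support}, the result is row $i$ of
\[
A_{k+1}\bm y=\sum_{|\cC|=k}d_{\cC}\,(\bm y-KM_{\cC}\bm y).\qedhere
\]
\end{proof}

On an eigenvector, this recursion reduces to~\eqref{eq:split}, which yields the main formula of~\cite{SFS}.

\begin{corollary}\label{cor:kdpp}
If $\cC\sim kDPP(K)$, then
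\begin{equation}\label{eq:kdpp}
\E[CK_{\cC\cC}^{-1}C^\top]=\sum_{\ell=1}^n
\frac{\bm v_\ell\bm v_\ell^\top}{\lambda_\ell+\frac{e_k(\laml)}{e_{k-1}(\laml)}}.
\end{equation}
\end{corollary}

\begin{proof}
We claim that, for $1\le k\le n$ and all $\ell$,
\begin{equation}\label{eq:eig}
A_k\bm v_\ell=e_{k-1}(\laml)\,\bm v_\ell .
\end{equation}
Lemma~\ref{lem:rec} gives $A_1=\I$. If~\eqref{eq:eig} holds for some $k<n$, then $A_{k+1}$ multiplies $\bm v_\ell$ by $e_k(\lam)-\lambda_\ell e_{k-1}(\laml)=e_k(\laml)$, which proves the claim. Now divide~\eqref{eq:eig} by~\eqref{eq:split}.
\end{proof}

Each eigendirection thus has its own ridge parameter. In~\cite{SFS}, these parameters are bounded through an inequality of Guruswami and Sinop~\cite{GS}. It is enough to remove one factor from each monomial, an idea already used in~\cite{DRVW} and \cite[Lemma~3.5]{RK}.

\begin{proposition}\label{prop:bound}
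If $\cC\sim kDPP(K)$ and $\alpha=\sum_{i=k}^n\lambda_i$, then
\[
\E[CK_{\cC\cC}^{-1}C^\top]\succeq(K+\alpha\I)^{-1}.
\]
\end{proposition}

\begin{proof}
The largest of $k$ distinct indices is at least $k$. Every monomial of $e_k(\laml)$ therefore occurs in the expansion of $(\lambda_k+\dots+\lambda_n)\,e_{k-1}(\laml)$, whose terms are all positive. So each denominator in~\eqref{eq:kdpp} is at most $\lambda_\ell+\alpha$.
\end{proof}

\begin{remark}[Normalization]\label{rem:norm}
Suppose that the value of $Z_k=\sum_{|\cC|=k}d_{\cC}$ is not known. Lemma~\ref{lem:rec} then reads $A_{k+1}=Z_k\I-KA_k$, with $Z_0=1$. Once~\eqref{eq:eig} holds for a given $k$, the equality $\Tr(KM_{\cC})=|\cC|$ yields
\[
kZ_k=\Tr(KA_k)=\sum_{\ell}\lambda_\ell\,e_{k-1}(\laml)=k\,e_k(\lam).
\]
Thus $Z_k=e_k(\lam)$ is available when the induction needs it, and no expansion in principal minors has to be assumed.
\end{remark}

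\begin{remark}[Equivalent forms]
Lemma~1 of~\cite{SFS} states the kDPP formula in another notation. For a square matrix $B$, let $e_k(B)$ be $(-1)^k$ times the coefficient of $t^{n-k}$ in $\det(t\I-B)$, so that $e_k(K)=e_k(\lam)$. After multiplication by $e_k(K)$, the statement is that for all $\bm u,\bm w\in\mathbb{R}^n$,
\begin{align*}
&\bm u^\top A_k\bm w=e_k(K)-e_k(K-\bm w\bm u^\top)\\
&\quad=\frac{(-1)^{k+1}}{(n-k)!}\,\frac{\mathrm d^{n-k}}{\mathrm dt^{n-k}}
\Big[\bm u^\top\adj(t\I-K)\bm w\Big]_{t=0}.
\end{align*}
The proofs above bypass these forms, but both follow from~\eqref{eq:eig}. The matrix $\adj(t\I-K)$ multiplies $\bm v_\ell$ by $\prod_{j\ne\ell}(t-\lambda_j)$, so its coefficient of $t^{n-k}$ is $(-1)^{k-1}A_k$. This gives the second form. The first is obtained by taking the same coefficient in the matrix determinant lemma
\[
\bm u^\top\adj(B)\bm w=\det(B+\bm w\bm u^\top)-\det B
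\]
with $B=t\I-K$.
\end{remark}

Some further precedents should be mentioned. Deshpande, Rademacher, Vempala and Wang~\cite{DRVW} compute the expected squared error of volume sampling by adding one point to the sample, which turns a weighted squared distance into a larger determinant. The summation of~\eqref{eq:loo} is a version of their device for signed residuals, and it determines the whole expected matrix rather than a trace. Derezi\'nski and Warmuth~\cite{DW} use leave-one-out arguments to analyze volume sampling for least squares. Finally, the recursion in Lemma~\ref{lem:rec} is, up to signs, the classical one of Faddeev and LeVerrier. I recall that Entezari, Banerjee and Kalantari connected it with volume sampling for Kaczmarz methods; this attribution is from memory.

\begin{thebibliography}{DRVW06}\small

\bibitem[CFG26]{CFG}
B.~Chen, X.~Fang and F.~Guo.
The Brown--Shields conjecture: two approximation theorems and a counterexample.
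arXiv:2611.16997, 2026.

\bibitem[DRVW06]{DRVW}
A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang.
Matrix approximation and projective clustering via volume sampling.
\emph{Theory of Computing}, 2:225--247, 2006.

\bibitem[Dub83]{Dubrule}
O.~Dubrule.
Cross validation of kriging in a unique neighborhood.
\emph{Mathematical Geology}, 15:687--699, 1983.

\bibitem[DW18]{DW}
M.~Derezi\'nski and M.~K. Warmuth.
Reverse iterative volume sampling for linear regression.
\emph{Journal of Machine Learning Research}, 19(23):1--39, 2018.

\bibitem[FSS20]{FSS}
M.~Fanuel, J.~Schreurs and J.~A.~K. Suykens.
Diversity sampling is an implicit regularization for kernel methods.
arXiv:2002.08616, 2020.

\bibitem[GS12]{GS}
V.~Guruswami and A.~K. Sinop.
Optimal column-based low-rank matrix reconstruction.
In \emph{SODA}, 2012.

\bibitem[KT12]{KT}
A.~Kulesza and B.~Taskar.
Determinantal point processes for machine learning.
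\emph{Foundations and Trends in Machine Learning}, 5:123--286, 2012.

\bibitem[MDK20]{MDK}
M.~Mutn\'y, M.~Derezi\'nski and A.~Krause.
Convergence analysis of block coordinate algorithms with determinantal sampling.
In \emph{AISTATS}, 2020. arXiv:1910.11561.

\bibitem[Rip99]{Rippa}
S.~Rippa.
An algorithm for selecting a good value for the parameter $c$ in radial basis function interpolation.
\emph{Advances in Computational Mathematics}, 11:193--210, 1999.

\bibitem[RK19]{RK}
A.~Rodomanov and D.~Kropotov.
A randomized coordinate descent method with volume sampling.
arXiv:1904.04587, 2019.

\bibitem[SFS20]{SFS}
J.~Schreurs, M.~Fanuel and J.~A.~K. Suykens.
Ensemble kernel methods, implicit regularization and determinantal point processes.
arXiv:2006.13701, 2020.

\end{thebibliography}

\end{document}
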